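# Matrix Completion through an Unknown Monotone Link: Tuning-Free Estimation and the Low-Degree Price of Flatness

Claude

*Autonomous unpublished manuscript*

## Abstract

Error bounds for matrix completion through a link function usually require the link to be known, and they deteriorate as it becomes flat. This paper studies both limitations. Let $n$ bounded responses be sampled nearly uniformly from an $m_1\times m_2$ matrix with mean $f(\mathbf A_0)$, where $\mathbf A_0$ has rank at most $r$ and $f$ is unknown and nondecreasing. Write $m=m_1+m_2$ and $\tau=\sqrt{rm/n}$, and suppose $rm\le n\le m^2/\log_2(2m)$. Let $\omega_f(\tau)$ be the length of the longest interval on which $f$ rises by at most $\tau$.

First, one polynomial-time estimator with no tuning parameter has mean squared error $O(\tau^2+\tau\omega_f(\tau))$ for every 1-Lipschitz link. Second, consider the 1-Lipschitz links on a fixed interval with a given concave bound on $\omega_f$. Over such a class, estimators of degree $D$ improve our rate by at most a factor $O(\sqrt{\log(1/\tau)})$, even if they know the link. This lower bound holds for square matrices with $r\gtrsim\log(1/\tau)$ and $rm\lesssim n\lesssim m^2/(rD^4)$. For slopes in $[1/\kappa,1]$ with $\kappa\tau\sqrt{\log(1/\tau)}\le1$, both bounds have order $\kappa rm/n$, whereas exhaustive search attains $O(\tau^2\log(1/\tau))$. Third, for every nondecreasing link, a monotone relabeling of our estimator recovers $\mathbf A_0$ with mean squared error $O(\omega_f(\tau)^2)$. For binary responses with probabilities in $[1/4,3/4]$, this is the minimax rate when the link is known.

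**Keywords:** low-degree polynomials, matrix completion, non-asymptotic bounds, rank-based methods, unknown link function

## 1. Introduction

Low-rank matrix completion is often applied to votes, ratings and comparisons, which record a latent score only through a monotone distortion. The usual model for such data is

$$\mathbb E(z\mid\text{entry }e\text{ is sampled})=M_e,\qquad \mathbf M=f(\mathbf A_0), \tag{1}$$

where $\mathbf A_0\in\mathbb R^{m_1\times m_2}$ has rank at most $r$ and the link $f$ acts entrywise. With $n$ observations and $m=m_1+m_2$, a count of parameters suggests a mean squared error of order $\tau^2=rm/n$.

For the identity link, both noisy recovery (Koltchinskii et al., 2011) and exact recovery (Hariri, 2026) are well understood. For a known nonlinear link, Davenport et al. (2014) and Cai and Zhou (2013) obtained errors of order $\tau$ under norm constraints. Klopp et al. (2015) obtained $\tau^2$, up to a logarithm, under a rank constraint. Their constant diverges as the smallest slope of the link tends to zero. Cui et al. (2023) used ranks to make tuning independent of the law of additive noise, and asked whether this could be extended to models such as 1-bit completion. In that model, an unknown noise law is an unknown link.

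Much less is known when the link is unknown. Ganti et al. (2015) analyzed one step of an alternating algorithm under spectral restrictions, and their bound is never below order $\sqrt{r/\min(m_1,m_2)}$. For Lipschitz links, the bounds for singular value thresholding have an exponent that worsens with $r$ (Chatterjee, 2015; Xu, 2018). Lee and Wang (2021) allow general monotone links, but need a global minimizer of a rank-constrained classification loss. The efficient single-index methods of Kakade et al. (2011) and Gollakota et al. (2023) have guarantees driven by a global complexity measure, which here has order $\tau$. A basic obstacle is that the link need not be identifiable. For example, all entrywise powers of a positive rank-one matrix have rank one.

We ask what an efficient estimator loses by not knowing the link, and what it loses when the link is flat. Our upper bounds assume bounded responses, nearly uniform sampling and $rm\le n\le m^2/\log_2(2m)$. They need no incoherence, singular value or identifiability condition. There are three contributions.

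**(1)** We construct a polynomial-time estimator that is given neither the link, the rank nor the sampling law. Its error for a 1-Lipschitz link is $O(\tau^2+\tau\omega_f(\tau))$, where $\omega_f$ is the flatness modulus defined in (2).

**(2)** We show that the term $\tau\omega_f(\tau)$ is a barrier for low-degree estimators, although exhaustive search avoids it. In the range of Theorem 5, our bound is matched within a factor $\sqrt{\log(1/\tau)}$ on every class defined by a concave modulus. It is matched within a constant for slope ratios up to $1/\{\tau\sqrt{\log(1/\tau)}\}$. The lower bound allows the estimator to know the link.

**(3)** For every nondecreasing link, including links with jumps, the estimator recovers $\mathbf A_0$ up to a monotone relabeling with error $O(\omega_f(\tau)^2)$. For binary data with probabilities in $[1/4,3/4]$, this rate is minimax for each link separately.

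The construction uses defensive forecasting (Vovk et al., 2005), spectral barrier potentials (Batson et al., 2012; Allen-Zhu et al., 2015) and Gaussian sketching (Halko et al., 2011). That calibration can replace knowledge of a link is known from Gollakota et al. (2023) and Okoroafor et al. (2025). The new step is to sketch the level sets of a pilot estimate, which gives one small linear space that serves all links at once. The lower bound adapts the cumulant method of Schramm and Wein (2022). Related bounds for block models are due to Luo and Gao (2024) and Chin et al. (2025).

Section 2 describes the estimator, Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Appendix.

**Notations.** The Frobenius, operator and nuclear norms are $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_1$. For an $m_1\times m_2$ matrix, $\|\mathbf B\|^2=\|\mathbf B\|_F^2/(m_1m_2)$. Entries are indexed by $e=(i,j)$, and $\mathbf X_e$ has a one at $e$ and zeros elsewhere. For a law $\Pi=(\pi_e)$, put $\langle\mathbf B,\mathbf B'\rangle_\Pi=\sum_e\pi_eB_eB'_e$, with norm $\|\cdot\|_\Pi$. Hilbert space norms are written $|\cdot|$. The letters $c$ and $C$ denote positive absolute constants.

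## 2. Methodology

Section 2.1 gives the model and examples, Section 2.2 defines the estimator, and Section 2.3 explains why it needs no tuning.

### 2.1 Model

We observe i.i.d. pairs $(e_t,z_t)$, $t=1,\dots,n$, with $e_t\sim\Pi$, $z_t\in[0,1]$ and $\mathbb E(z_t\mid e_t=e)=M_e$. In model (1), $r\le\min(m_1,m_2)$, the entries of $\mathbf A_0$ lie in a compact interval $I$ of positive length, and $f:I\to[0,1]$ is nondecreasing. The *flatness modulus* of $f$ is

$$\omega_f(t)=\sup\{a'-a:\ a,a'\in I,\ f(a')-f(a)\le t\}. \tag{2}$$

It is positive for $t>0$.

**Example 1 (1-bit completion)** Let $z=1\{A_{0,e}+\varepsilon>0\}$, where $\varepsilon$ is independent of $e$ and has an arbitrary unknown law. Then $f(a)=\mathbb P(\varepsilon>-a)$.

**Example 2 (Ratings)** Let $z=\zeta(A_{0,e}+\varepsilon)$, where $\zeta$ is an unknown nondecreasing map into $[0,1]$, such as rounding with unknown cut points. Then $f(a)=\mathbb E\zeta(a+\varepsilon)$.

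**Example 3 (Transformed heavy-tailed responses)** Let $y_t=\zeta(A_{0,e_t}+\varepsilon_t)$ for $t\le2n$, where $\zeta$ is unknown and strictly increasing and the i.i.d. errors are independent of the positions. The comparisons $z_t=\{1+\operatorname{sign}(y_t-y_{n+t})\}/2$ follow model (1). They depend on the responses only through their ranks.

### 2.2 New Estimation Method

The estimator reads the sample once, in stages of length $N=1,2,4,\dots$. Each stage turns a pilot $\mathbf B\in[0,1]^{m_1\times m_2}$ into a new pilot $\mathbf B^+$. The first pilot is zero, and $\widehat{\mathbf M}$ is the output of the last complete stage.

**Features.** Let $\mathcal R$ be the set of powers of two in $[1,n/m]$. At the start of a stage, do the following for each $k\in\mathcal R$.

Cut $[0,1]$ into $K_k=\lceil\sqrt{n/(km)}\rceil$ bins of equal length. Let $\mathbf E_{kl}$ be the indicator matrix of the entries of $\mathbf B$ in bin $l$. Let $\mathbf B^{(k)}$ replace each entry of $\mathbf B$ by the midpoint of its bin.

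Draw standard Gaussian matrices $\mathbf Z\in\mathbb R^{m_2\times(2k+1)}$ and $\mathbf Z'\in\mathbb R^{m_1\times(2k+1)}$. Let $\mathcal U_k$ be spanned by the columns of all the $\mathbf E_{kl}\mathbf Z$, and $\mathcal V_k$ by the columns of all the $\mathbf E_{kl}^\top\mathbf Z'$. Set

$$\mathcal W_k=\operatorname{span}\big(\{\mathbf u\mathbf v^\top:\mathbf u\in\mathcal U_k,\ \mathbf v\in\mathcal V_k\}\cup\{\mathbf E_{kl}:l\le K_k\}\big).$$

Then

$$\dim\mathcal W_k\le(2k+1)^2K_k^2+K_k\le40kn/m. \tag{3}$$

Take a basis of $\mathcal W_k$ that is orthonormal for $\|\cdot\|$, and let $\psi_k(e)$ list the values of its members at $e$. For $p\in[0,1]$ define

$$\phi(e,p)=\left(\frac{\psi_k(e)}{\sqrt{km}},\ \frac{1_{[0,B^{(k)}_e]}-1_{[0,p]}}{k}\right)_{k\in\mathcal R}\in\bigoplus_{k\in\mathcal R}\big(\mathbb R^{\dim\mathcal W_k}\oplus L_2[0,1]\big).$$

**Forecasts.** Put $b=\sqrt{Nm/(m_1m_2)}$. The stage maintains an $m_1\times m_2$ matrix $\mathbf S$ and a feature sum $\xi$, both initially zero. Write

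$$\widetilde{\mathbf S}=\begin{pmatrix}\mathbf 0&\mathbf S\\ \mathbf S^\top&\mathbf 0\end{pmatrix}.$$

Number the observations of the stage $t=1,\dots,N$, and repeat three steps.

1. Find the unique $\lambda>\|\mathbf S\|_{\rm op}$ for which $\mathbf G=(\lambda\mathbf I-\widetilde{\mathbf S})^{-1}$ has trace $m/b$. For $e=(i,j)$ and $j'=m_1+j$, set
$$u_e=\sqrt{G_{ii}G_{j'j'}},\qquad \theta_e(p)=\frac{G_{ij'}}m+\frac{\langle\xi,\phi(e,p)\rangle}N .$$
2. Let $P_t(e)$ be the smallest zero of the continuous function $\theta_e$ on $[0,1]$. If there is none, let $P_t(e)=1$ when $\theta_e>0$ and $P_t(e)=0$ when $\theta_e<0$.
3. Read $(e_t,z_t)$ and put $\rho_t=z_t-P_t(e_t)$. If $u_{e_t}>1/4$, skip the observation. Otherwise add $\rho_t\mathbf X_{e_t}$ to $\mathbf S$ and $\rho_t\phi(e_t,P_t(e_t))$ to $\xi$.

The new pilot $\mathbf B^+$ is the forecast matrix $\mathbf P_t$ at an independent, uniformly chosen time $t\le N$.

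Each repetition needs one eigendecomposition, one monotone scalar equation and the zeros of piecewise linear functions. With the usual convention that these operations take polynomial time, the running time is polynomial in $m$ and $n$.

### 2.3 The Absence of a Tuning Parameter

Step 2 guarantees that

$$\{z-P_t(e)\}\,\theta_e(P_t(e))\le0\qquad\text{for all }e\text{ and all }z\in[0,1]. \tag{4}$$

Lemma 10 deduces that $\mathbb E\|\mathbf S\|_{\rm op}=O(b)$, whatever the law of the responses. Thus $b$ plays the part of the pivotal tuning parameter of Cui et al. (2023). No bound on the slope of the link is needed, because rescaling $\mathbf A_0$ changes the slope without changing the data.

## 3. Non-asymptotic Properties

We start with an oracle inequality that assumes no model for $\mathbf M$. Sections 3.1–3.3 derive its consequences and the corresponding lower bounds.

**Assumption 1** *For some $\mu\ge1$, we have $\mu^{-1}\le m_1m_2\pi_e\le\mu$ for all $e$. Moreover, $m\le n\le m^2/\log_2(2m)$.*

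**Theorem 2** *Suppose Assumption 1 holds. Let $g:\mathbb R\to\mathbb R$ be nondecreasing and 1-Lipschitz, let $\mathbf M^*\in[0,2]^{m_1\times m_2}$, and suppose $\operatorname{rank}g(\mathbf M^*)\le r$ with $r\ge1$. Then*

$$\mathbb E\big\langle\mathbf M^*-\widehat{\mathbf M},\ g(\mathbf M^*)-g(\widehat{\mathbf M})\big\rangle_\Pi\le C\mu^3\frac{rm}n+2\|\mathbf M-\mathbf M^*\|_\Pi^2 .$$

The function $g$ stands for a rescaled inverse link. The same estimator satisfies the inequality for every admissible $(g,\mathbf M^*,r)$, so it never has to identify the link.

**Remark 3** If a rank bound $r\le n/m$ is known, one may take $\mathcal R=\{r\}$. The same proof then covers all $n\le m^2$.

From now on, $\tau=\sqrt{rm/n}\le1$.

### 3.1 Prediction and the Price of Flatness

**Theorem 4** *Suppose model (1) and Assumption 1 hold and $f$ is $\Lambda$-Lipschitz. Then*

$$\mathbb E\|\widehat{\mathbf M}-\mathbf M\|_\Pi^2\le C\mu^3\{\tau^2+\Lambda\tau\,\omega_f(\tau)\}.$$

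*In particular, if all slopes of $f$ lie in $[\Lambda/\kappa,\Lambda]$, the error is at most $C\mu^3\kappa rm/n$.*

To assess this bound, let $\Omega$ be a concave function on $[0,\infty)$ with $\Omega(t)\ge t$, and put $\bar\Omega=\min(\Omega,1)$. Let $\mathcal F(\Omega)$ consist of the nondecreasing 1-Lipschitz links on $[-1/4,1/4]$ with $\omega_f\le\Omega$. Under uniform sampling, Theorem 4 gives the rate $\tau\bar\Omega(\tau)$ on this class.

An estimator has *degree at most $D$* if each of its entries is a sum of functions of at most $D$ observations. This includes all polynomials of degree $D$ in the entrywise response totals and sampling counts. Such estimators are a standard proxy for efficient algorithms when $D$ is somewhat larger than $\log m$ (Schramm and Wein, 2022).

**Theorem 5** *Let $m_1=m_2$, with uniform sampling and binary responses. Put $\ell=\log(1/\tau)$ and let $D\ge1$. There are absolute constants $c,C$ with the following property. If*

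$$r\ge C\ell\qquad\text{and}\qquad Crm\le n\le\frac{m^2}{CrD^4},$$

*then for every $\Omega$ as above there is a link $f\in\mathcal F(\Omega)$ such that every estimator $\widetilde{\mathbf M}$ of degree at most $D$ satisfies*

$$\sup_{\mathbf A_0}\mathbb E\|\widetilde{\mathbf M}-f(\mathbf A_0)\|^2\ge c\,\frac{\tau\,\bar\Omega(\tau\sqrt\ell)}{\sqrt\ell}.$$

*The supremum is over matrices of rank at most $r$ with entries in $[-1/4,1/4]$. The estimator may depend on $f$.*

The next result shows that this barrier is not statistical.

**Proposition 6** *Let sampling be uniform and $rm\le n\le m^2$. There is an estimator, depending on $r$ and computed by exhaustive search, whose mean squared error in model (1) is at most $C\tau^2\log(2/\tau)$ for all 1-Lipschitz links on $[-1/4,1/4]$.*

Table 1 compares the three bounds where all their conditions hold.

| Links | $\Omega(t)$ | Polynomial time, link unknown | Low-degree lower bound, link known | Exhaustive search |
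|---|---|---|---|---|
| Slopes in $[1/\kappa,1]$ | $\kappa t$ | $\min(\kappa\tau^2,\tau)$ | $\min(\kappa\tau^2,\tau/\sqrt\ell)$ | $\tau^2\ell$ |
| Flat to order $p>1$ | $t+t^{1/p}$ | $\tau^{1+1/p}$ | $\tau^{1+1/p}\ell^{-(p-1)/(2p)}$ | $\tau^2\ell$ |
| All 1-Lipschitz | $t+1$ | $\tau$ | $\tau/\sqrt\ell$ | $\tau^2\ell$ |

Table 1: Bounds on the mean squared error, up to absolute constants.

**Remark 7** In the first row, the polynomial-time and low-degree bounds have the same order whenever $\kappa\tau\sqrt\ell\le1$. The dependence on $\kappa$, $r$, $m$ and $n$ is therefore matched simultaneously. When $rn\le m^{2-\epsilon}$, the lower bound covers degrees up to order $m^{\epsilon/4}$.

### 3.2 Recovery of the Latent Matrix

The data do not identify the scale on which $\mathbf A_0$ is measured. Apart from this scale, it can be recovered with no regularity condition on the link.

**Theorem 8** *Let $f:I\to[0,1]$ be any nondecreasing function.*

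*(a) There is a nondecreasing function $h$, depending only on $f$ and $\tau$, such that under model (1) and Assumption 1,*

$$\mathbb E\|h(\widehat{\mathbf M})-\mathbf A_0\|_\Pi^2\le C\mu^3\,\omega_f(\tau)^2 .$$

*(b) Suppose that $f(I)\subset[1/4,3/4]$, sampling is uniform and responses are binary. Then every estimator $\widetilde{\mathbf A}$, even one that knows $f$, satisfies*

$$\sup_{\mathbf A_0}\mathbb E\|\widetilde{\mathbf A}-\mathbf A_0\|^2\ge c\,\omega_f(\tau)^2,$$

*where $\mathbf A_0$ ranges over matrices of rank at most $r$ with entries in $I$.*

In the setting of (b), knowledge of the link is thus needed only for the final relabeling $h$.

### 3.3 Rank-Based Completion

**Corollary 9** *In Example 3, suppose Assumption 1 holds and the entries of $\mathbf A_0$ lie in $[-\eta,\eta]$. Suppose $\varepsilon_1-\varepsilon_2$ has a density that is at least $b_0>0$ on $[-2\eta,2\eta]$. Then some nonrandom nondecreasing $h$ satisfies*

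$$\mathbb E\|h(\widehat{\mathbf M})-\mathbf A_0\|_\Pi^2\le C\mu^3\frac{rm}{b_0^2\,n}.$$

Compared with Theorem 18 of Cui et al. (2023), this allows an unknown transformation, has no logarithm, and needs no symmetry or centering of the errors. Their theorem estimates $\mathbf A_0$ on its own scale and allows more general sampling laws.

## 4. Conclusion and Discussion

In the ranges covered by our theorems, flatness of the link governs the accuracy of low-degree prediction, while exhaustive search is almost unaffected by it. One polynomial-time estimator comes within a factor $\sqrt{\log(1/\tau)}$ of the low-degree bound without knowing the link.

Two limitations should be noted. First, Theorem 5 is evidence of computational hardness and does not exclude every polynomial-time algorithm. It concerns the worst link in a class, and leaves bounded rank open. Second, we assume one link for the whole matrix. A separate link for each user, as in Gunasekar et al. (2016), is not covered, because our sketch mixes rows and columns.

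## Appendix A: Proof of Theorem 2

**Lemma 10** *Suppose Assumption 1 holds. Condition on the past and on the Gaussian matrices at the start of a stage of length $N$. At the end of the stage, $\mathbb E\|\mathbf S\|_{\rm op}\le88\mu b$ and $\mathbb E|\xi|^2\le44\mu N$. The expected number of skipped observations is at most $4\mu m$.*

**Proof** Define

$$\Psi=\min_{\lambda>\|\mathbf S\|_{\rm op}}\left\{\frac\lambda b-\frac1m\log\det\frac{\lambda\mathbf I-\widetilde{\mathbf S}}b\right\}+\frac{|\xi|^2}N .$$

The minimizer is the $\lambda$ of Step 1, and initially $\Psi=1$. Since $\operatorname{tr}\widetilde{\mathbf S}=0$, Jensen's inequality bounds the braces below by $\lambda/b-\log(\lambda/b)\ge\lambda/(2b)$. Hence

$$\Psi\ge\frac{\|\mathbf S\|_{\rm op}}{2b}+\frac{|\xi|^2}N. \tag{5}$$

Consider an update at $e=(i,j)$ with residual $\rho\in[-1,1]$. It adds $\rho\mathbf F$ to $\widetilde{\mathbf S}$, where $\mathbf F$ has ones at $(i,j')$ and $(j',i)$ and zeros elsewhere. The possibly nonzero eigenvalues of $\mathbf G^{1/2}\mathbf F\mathbf G^{1/2}$ are $G_{ij'}\pm u_e$. As $|G_{ij'}|\le u_e\le1/4$, they lie in $[-1/2,1/2]$, so the old $\lambda$ remains feasible.

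Evaluate the new potential at this $\lambda$ and use $-\log(1-x)\le x+x^2$ for $|x|\le1/2$. The increase in $\Psi$ is at most

$$2\rho\,\theta_e(P_t(e))+\frac{4u_e^2}m+\frac{|\phi(e,P_t(e))|^2}N .$$

The first term is nonpositive by (4). For the second,

$$\sum_e\pi_eu_e^2\le\frac\mu{m_1m_2}\Big(\sum_{i\le m_1}G_{ii}\Big)\Big(\sum_{j'>m_1}G_{j'j'}\Big)\le\frac{\mu m^2}{4m_1m_2b^2}=\frac{\mu m}{4N}. \tag{6}$$

For the third, (3) and $|\mathcal R|\le\log_2(2m)$ give

$$\sum_e\pi_e\sup_p|\phi(e,p)|^2\le\sum_{k\in\mathcal R}\Big(\frac{\mu\dim\mathcal W_k}{km}+\frac1{k^2}\Big)\le\frac{40\mu n|\mathcal R|}{m^2}+2\le42\mu .$$

Each observation therefore raises $\mathbb E\Psi$ by at most $43\mu/N$. Thus $\mathbb E\Psi\le44\mu$ at the end, and (5) gives the first two claims. By (6) and Markov's inequality, each observation is skipped with probability at most $4\mu m/N$. ∎

**Lemma 11** *Fix the pilot and $k\in\mathcal R$. Let $\operatorname{rank}\mathbf A\le k$, let $\mathbf H$ be a linear combination of the $\mathbf E_{kl}$, and put $\boldsymbol\Delta=\mathbf A-\mathbf H$. Then almost surely $\boldsymbol\Delta=\mathbf L+\mathbf W$, with $\operatorname{rank}\mathbf L\le2k$ and $\mathbf W\in\mathcal W_k$. Over the Gaussian matrices, $\mathbb E\|\mathbf L\|\le2\|\boldsymbol\Delta\|$ and $\mathbb E\|\mathbf W\|\le3\|\boldsymbol\Delta\|$.*

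**Proof** The case $\mathbf A=\mathbf 0$ is trivial. Otherwise, let $\mathbf V$ hold an orthonormal basis of the row space of $\mathbf A$, with $k_0\le k$ columns, and let $\mathbf V_\perp$ complete it. The matrices $\mathbf Z_1=\mathbf V^\top\mathbf Z$ and $\mathbf Z_2=\mathbf V_\perp^\top\mathbf Z$ are independent and standard Gaussian. Almost surely $\mathbf A=\mathbf A\mathbf Z\mathbf Z_1^+\mathbf V^\top$, where $\mathbf Z_1^+$ is the pseudoinverse.

Let $\mathbf Q$ and $\mathbf Q'$ be the projections onto $\mathcal U_k$ and $\mathcal V_k$. The columns of $\mathbf H\mathbf Z$ lie in $\mathcal U_k$, whatever the coefficients of $\mathbf H$. Therefore

$$\|(\mathbf I-\mathbf Q)\mathbf A\|_F\le\|\boldsymbol\Delta\mathbf Z\mathbf Z_1^+\|_F=\|\boldsymbol\Delta\mathbf V+\boldsymbol\Delta\mathbf V_\perp\mathbf Z_2\mathbf Z_1^+\|_F .$$

The mean of the inverse Wishart law gives $\mathbb E\|\mathbf Z_1^+\|_F^2=k_0/(2k-k_0)\le1$. The expected square of the right side is thus at most $\|\boldsymbol\Delta\mathbf V\|_F^2+\|\boldsymbol\Delta\mathbf V_\perp\|_F^2=\|\boldsymbol\Delta\|_F^2$. The same bound holds for $\mathbf A(\mathbf I-\mathbf Q')$.

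Take $\mathbf L=(\mathbf I-\mathbf Q)\mathbf A+\mathbf Q\mathbf A(\mathbf I-\mathbf Q')$ and $\mathbf W=\mathbf Q\mathbf A\mathbf Q'-\mathbf H$. The triangle inequality gives both bounds. ∎

**Proof of Theorem 2** Put $\mathbf A=g(\mathbf M^*)$, $\delta_*=\|\mathbf M-\mathbf M^*\|_\Pi$ and $J(\mathbf B)=\langle\mathbf M^*-\mathbf B,\mathbf A-g(\mathbf B)\rangle_\Pi$. Because $g$ is nondecreasing and 1-Lipschitz,

$$\|\mathbf A-g(\mathbf B)\|_\Pi^2\le J(\mathbf B)\le4. \tag{7}$$

The theorem is therefore trivial if $2r>n/m$. Otherwise choose $k\in\mathcal R$ with $r\le k<2r$.

Condition on the past at the start of a stage with pilot $\mathbf B$, and put $\sigma=\sqrt{km/N}$. Apply Lemma 11 with $\mathbf H=g(\mathbf B^{(k)})$. By (7) and $1/K_k\le\sigma$,

$$\|\boldsymbol\Delta\|\le\sqrt{\mu J(\mathbf B)}+\sigma .$$

For all $e$ and $p\in[0,1]$,

$$A_e-g(p)=L_e+W_e+\int_0^1g'\,\big(1_{[0,B_e^{(k)}]}-1_{[0,p]}\big)=L_e+\langle v,\phi(e,p)\rangle .$$

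Here $v$ vanishes outside block $k$. That block consists of $\sqrt{km}$ times the coordinates of $\mathbf W$ and the function $kg'$. Hence $|v|\le\sqrt{km}\,\|\mathbf W\|+k$.

Set $(e,p)=(e_t,P_t(e_t))$, multiply by $\rho_t$ and sum. A skipped observation contributes at most 2, so

$$\sum_{t=1}^N\rho_t\{A_{e_t}-g(P_t(e_t))\}\le\|\mathbf L\|_1\|\mathbf S\|_{\rm op}+|v|\,|\xi|+2\,\#\{\text{skipped}\}. \tag{8}$$

Both $\mathbf L$ and $v$ are fixed before the stage reads any data. Also $b\|\mathbf L\|_1\le\sqrt{2kmN}\,\|\mathbf L\|$, and $k/\sqrt N\le\sigma^2$ because $N\le m^2$. By Lemmas 10 and 11, the mean of the right side of (8), divided by $N$, is at most

$$C\mu\sigma\{\sqrt{\mu J(\mathbf B)}+\sigma\}.$$

The matrix $\mathbf P_t$ is independent of $(e_t,z_t)$. So the mean of the left side of (8), divided by $N$, equals

$$\mathbb E\langle\mathbf M-\mathbf B^+,\mathbf A-g(\mathbf B^+)\rangle_\Pi\ge\mathbb E\{J(\mathbf B^+)-\delta_*\sqrt{J(\mathbf B^+)}\}\ge\tfrac12\mathbb EJ(\mathbf B^+)-\tfrac12\delta_*^2,$$

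where we used (7). Combining the two bounds by Young's inequality gives

$$\mathbb EJ(\mathbf B^+)\le\tfrac14J(\mathbf B)+C\mu^3\frac{km}N+\delta_*^2 .$$

Iterate over $N=2^s$, $s=0,\dots,s_0$, where $2^{s_0}>n/4$. This yields

$$\mathbb EJ(\widehat{\mathbf M})\le4^{-s_0}+2C\mu^3km\,2^{-s_0}+\tfrac43\delta_*^2,$$

which proves the theorem. ∎

## Appendix B: Proofs of Theorems 4 and 8 and Corollary 9

**Lemma 12** *Put $w=2\omega_f(\tau)$. There are a function $f^*:I\to[0,2]$ and a nondecreasing 1-Lipschitz $g:\mathbb R\to\mathbb R$ such that $|f^*-f|\le\tau$ and $g(f^*(x))=\tau x/w$ on $I$. If $f$ is $\Lambda$-Lipschitz, all slopes of $g$ are at least $(1+\Lambda w/\tau)^{-1}$.*

**Proof** Cut $I$ from the left into cells of length $w$ and one shorter last cell. On a full cell $[a,a+w]$, the rise $d=f(a+w)-f(a)$ exceeds $\tau$, by (2). There set

$$f^*(x)=f(x)-\frac\tau d\{f(x)-f(a)\}+\frac\tau w(x-a).$$

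This agrees with $f$ at both ends of the cell. On the last cell, with left end $a$, set $f^*(x)=f(x)+\tau(x-a)/w$.

Then $|f^*-f|\le\tau$, $0\le f^*\le2$, and $f^*(x)-\tau x/w$ is nondecreasing. Extend $f^*$ beyond $I$ with slope $\tau/w$, and put $g(y)=(\tau/w)\sup\{x:f^*(x)\le y\}$. All slopes of $f^*$ are at least $\tau/w$, so $g$ is 1-Lipschitz. If $f$ is $\Lambda$-Lipschitz, then $f^*$ is $(\Lambda+\tau/w)$-Lipschitz, which gives the last claim. ∎

**Proof of Theorems 4 and 8(a)** Apply Theorem 2 with this $g$ and $\mathbf M^*=f^*(\mathbf A_0)$. We have $g(\mathbf M^*)=\tau\mathbf A_0/w$ and $\delta_*\le\tau$, so $\mathbb EJ(\widehat{\mathbf M})\le C\mu^3\tau^2$. Theorem 8(a) follows from (7) with $h=wg/\tau$.

In the Lipschitz case, $\|\widehat{\mathbf M}-\mathbf M^*\|_\Pi^2\le(1+\Lambda w/\tau)J(\widehat{\mathbf M})$, and the triangle inequality gives Theorem 4. Slopes of at least $\Lambda/\kappa$ imply $\omega_f(\tau)\le\kappa\tau/\Lambda$, which gives its last statement. ∎

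**Proof of Theorem 8(b)** We may assume $m_1\ge m_2$. Choose $a,a'\in I$ with $f(a')-f(a)\le\tau$ and $a'-a\ge\omega_f(\tau)/2$. Split the columns into $r$ groups of size at most $2m_2/r$. On each block formed by one row and one group, let $\mathbf A_0$ equal $a$ or $a'$, independently and uniformly. Then $\operatorname{rank}\mathbf A_0\le r$.

Two matrices that differ in one block give laws with Kullback–Leibler divergence at most

$$n\cdot\frac2{rm_1}\cdot\frac{16}3\tau^2\le22 .$$

The two error probabilities of any test between them therefore sum to at least $\exp(-22)/2$ (Tsybakov, 2009, Lemma 2.6). Hence every entry of $\widetilde{\mathbf A}$ has Bayes risk at least $(a'-a)^2\exp(-22)/16$. ∎

**Proof of Corollary 9** The link is $f(a)=\sum_e\pi_e\mathbb P(\varepsilon_2-\varepsilon_1<a-A_{0,e})$. Its slopes on $[-\eta,\eta]$ are at least $b_0$, so $\omega_f(\tau)\le\tau/b_0$. Apply Theorem 8(a). ∎

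## Appendix C: Proof of Theorem 5

We first treat a general signed block model. We then realize a block model of large rank as a monotone image of a matrix of rank at most $r$.

**Lemma 13** *Let $m_1=m_2$, with uniform sampling and binary responses. Let $\mathbf T$ be a symmetric $q\times q$ matrix with entries in $[-1/4,1/4]$. Draw independent uniform signs $\sigma_i,\sigma'_j$ and labels $a_i,a'_j\in\{1,\dots,q\}$, and set*

$$Y_{ij}=\sigma_i\sigma'_jT_{a_ia'_j},\qquad M_{ij}=\tfrac12+Y_{ij}.$$

*Suppose*

$$\gamma:=\frac{16n\|\mathbf T\|_{\rm op}^2}{3m_1q^2}\le\frac12\qquad\text{and}\qquad 3q^2D^4\le m_1 .$$

*Then every estimator of degree at most $D$ satisfies $\mathbb E\|\widetilde{\mathbf M}-\mathbf M\|^2\ge\|\mathbf T\|_F^2/(2q^2)$.*

**Proof** By symmetry, it suffices to consider $x=Y_{11}$, for which $\mathbb Ex^2=\|\mathbf T\|_F^2/q^2$. We show that $(\mathbb ExF)^2\le\frac12\mathbb Ex^2\,\mathbb EF^2$ for every statistic $F$ of degree at most $D$. This implies $\mathbb E(F-x)^2\ge\frac12\mathbb Ex^2$.

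*Step 1: reduction to cumulants.* Given $\mathbf Y$, an observation $(e,z)$ has probability $m_1^{-2}\{1/2+(2z-1)Y_e\}$, which is affine in $\mathbf Y$. Hence $\varphi(\mathbf Y)=\mathbb E(F\mid\mathbf Y)$ is a polynomial of degree at most $D$ on $[-1/4,1/4]^{m_1\times m_1}$.

Given $\mathbf Y$, the scores

$$s_e(e',z)=\frac{1\{e'=e\}(2z-1)}{1/2+(2z-1)Y_e}$$

are centered and orthogonal, with variances at most $16/(3m_1^2)$. For a multi-index $\alpha$ listing the entries $e^1,\dots,e^k$, put

$$\chi_\alpha=\sum_{t_1,\dots,t_k\ \rm distinct}\ \prod_{l=1}^ks_{e^l}(e_{t_l},z_{t_l}).$$

Differentiating the likelihood gives $\partial^\alpha\varphi=\mathbb E(F\chi_\alpha\mid\mathbf Y)$. The $\chi_\alpha$ are conditionally orthogonal, with second moments at most $\alpha!\,\nu^{|\alpha|}$, where $\nu=16n/(3m_1^2)$. Bessel's inequality, as in the classical Bhattacharyya bound, and Jensen's inequality give

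$$\mathbb EF^2\ge\sum_\alpha\frac{(\mathbb E\,\partial^\alpha\varphi)^2}{\alpha!\,\nu^{|\alpha|}} .$$

Let $\operatorname{cum}_\alpha$ be the joint cumulant of $x,Y_{e^1},\dots,Y_{e^k}$. Every polynomial $\varphi$ satisfies

$$\mathbb E\,x\varphi(\mathbf Y)=\sum_\alpha\frac{\operatorname{cum}_\alpha}{\alpha!}\,\mathbb E\,\partial^\alpha\varphi .$$

Indeed, for exponentials of small linear forms this is the definition of the cumulants, and the polynomial case follows by comparing Taylor coefficients. The Cauchy–Schwarz inequality now yields

$$(\mathbb ExF)^2\le\mathbb EF^2\sum_{|\alpha|\le D}\operatorname{cum}_\alpha^2\,\nu^{|\alpha|}. \tag{9}$$

*Step 2: size of the cumulants.* Let $\mathcal G$ be the bipartite multigraph with edges $(1,1),e^1,\dots,e^k$, and let $v$ be its number of vertices. Call a multigraph *even* if all its degrees are even. By independence and sign symmetry, $\operatorname{cum}_\alpha=0$ unless $\mathcal G$ is connected and even. In that case a spanning tree omits $j=k+2-v$ edges, where $1\le j\le k$.

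Take a connected even subgraph with $v'$ vertices and $k'$ edges. The signs cancel in its moment $\mathbb E\prod_eY_e$. Along an Euler circuit, this moment is $q^{-v'}$ times a sum of cyclic products of $k'$ entries of $\mathbf T$, with some indices constrained to be equal.

Write each constraint as $1\{a=a'\}=\mathbb E\epsilon_a\epsilon_{a'}$, using a fresh Rademacher vector $\epsilon$. The sum becomes $\mathbb E\operatorname{tr}(\mathbf D_1\mathbf T\cdots\mathbf D_{k'}\mathbf T)$ with diagonal sign matrices $\mathbf D_l$. So the moment is at most $q^{1-v'}\|\mathbf T\|_{\rm op}^{k'}$ in absolute value. This is a special case of a bound of Mingo and Speicher (2012).

The cumulant is a sum over partitions $\mathcal P$ of the edges, with weights $\pm(|\mathcal P|-1)!$, of products of moments. Only partitions into even subgraphs contribute, and moments factor over connected components. Spanning forests of the blocks together connect $\mathcal G$, so they have at least $v-1$ edges in total. Each product is thus at most $q^{1-v}\|\mathbf T\|_{\rm op}^{k+1}$ in absolute value.

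A nonempty even subgraph contains an edge outside a fixed spanning tree, and is determined by its edges outside that tree. The total weight is therefore at most the number of ordered partitions of $j$ objects, which is at most $j^j\le D^j$. Hence

$$|\operatorname{cum}_\alpha|\le D^jq^{-(k+1-j)}\|\mathbf T\|_{\rm op}^{k+1}.$$

*Step 3: counting.* Describe $\mathcal G$ by an Euler circuit that starts at row 1 and moves to column 1. Of the remaining $k-1$ positions, $k-j$ visit new vertices and $j-1$ revisit old ones. So at most $m_1^{k-j}D^{2j}$ multigraphs have given $k$ and $j$. The sum in (9) is then at most

$$\frac{\|\mathbf T\|_{\rm op}^2}{q^2}\sum_{k\ge1}\gamma^k\sum_{j\ge1}\Big(\frac{q^2D^4}{m_1}\Big)^j\le\frac{\|\mathbf T\|_{\rm op}^2}{2q^2}\le\frac12\mathbb Ex^2 .$$

This proves the lemma. ∎

**Proof of Theorem 5** We choose absolute constants in the following order: $c_1$ small, then $C_1\ge c_1^{-2}$ large, then the constant $C$ of the theorem. Set

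$$d=\lceil C_1\ell\rceil,\quad u=c_1\tau\sqrt d,\quad\delta=\min\{\Omega(u),\tfrac14\},\quad\beta=\frac u\delta,\quad K=\Big\lceil\frac d\beta\Big\rceil .$$

For large $C$, we have $\ell\ge1$, $d\le r$ and $\tau\sqrt\ell\le u\le1/4$. It follows that $4\tau\le\beta\le1$ and $d\le K\le2d/\beta\le d/\tau$. For large $C_1$, this gives $d\ge16\log(2K)$.

*The link.* On $[-1/4,1/4]$ let

$$f(a)=\tfrac12+\beta a+(1-\beta)\operatorname{sign}(a)(|a|-\delta/2)_+ .$$

Its slope is $\beta$ on an interval of length $\delta$, and 1 elsewhere. For $t\le u$, concavity gives $\omega_f(t)\le t\delta/u\le\Omega(t)$. For $t>u$, we have $\omega_f(t)\le t+\delta-u\le\Omega(t)$, because the nonnegative concave function $\Omega(t)-t$ is nondecreasing. Thus $f\in\mathcal F(\Omega)$.

*The matrix.* Let $\boldsymbol\Gamma$ be the Gram matrix of $K$ independent uniform vectors in $\{\pm d^{-1/2}\}^d$. By Hoeffding's inequality, all its off-diagonal entries lie in $[-1/2,1/2]$, except with probability at most $K^2\exp(-d/8)\le1/4$. A $K\times d$ Rademacher matrix has operator norm $O(\sqrt K+\sqrt d)$ with probability at least $1/2$ (Vershynin, 2018, Theorem 4.4.5). We can therefore fix $\boldsymbol\Gamma$ with such off-diagonal entries and with $\|\boldsymbol\Gamma\|_{\rm op}\le C_0K/d$, where $C_0$ is absolute.

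Let $s$ be the largest power of two not exceeding $r/d$, and let $\mathbf H_s$ be the symmetric Sylvester–Hadamard matrix of order $s$. With $q=Ks$ and the signs and labels of Lemma 13, put

$$A_{0,ij}=\sigma_i\sigma'_j\,(\delta\boldsymbol\Gamma\otimes\mathbf H_s)_{a_ia'_j}.$$

This matrix has rank at most $ds\le r$ and entries in $[-1/4,1/4]$. The function $f-1/2$ is odd, and only the diagonal of $\boldsymbol\Gamma$ reaches the region of slope 1. Hence $f(\mathbf A_0)$ is the model of Lemma 13 with

$$\mathbf T=\delta\Big(\beta\boldsymbol\Gamma+\frac{1-\beta}2\mathbf I\Big)\otimes\mathbf H_s .$$

*The bound.* We have $\|\mathbf T\|_{\rm op}\le(2C_0+1)\delta\sqrt s$. Since $\delta/K\le u/d$ and $ds\ge r/2$,

$$\gamma\le\frac{32n}{3m}(2C_0+1)^2\frac{u^2}{d^2s}\le\frac{64}3(2C_0+1)^2c_1^2\le\frac12$$

for small $c_1$. Also $q\le r/\tau$, so $3q^2D^4\le3rnD^4/m\le m_1$ when $C\ge6$. Lemma 13 therefore applies.

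The diagonal blocks contain a fraction $1/K$ of the entries of $\mathbf T$, each of absolute value at least $\delta/2$. The Bayes risk is thus at least

$$\frac{\delta^2}{8K}\ge\frac{\delta u}{16d}=\frac{c_1\tau\delta}{16\sqrt d}.$$

Since $\delta\ge\bar\Omega(\tau\sqrt\ell)/4$ and $d\le2C_1\ell$, the theorem follows. ∎

## Appendix D: Proof of Proposition 6

Write $\mathbf A_0=\sqrt{m_1m_2}\,\mathbf U\mathbf V^\top$, where both factors have $r$ columns, $\|\mathbf U\|_{\rm op}\le1$ and $\|\mathbf V\|_F\le1$. Volumetric $\tau$-nets for the factors give at most $(3/\tau)^{rm}$ matrices, one of which is within $2\tau$ of $\mathbf A_0$ in $\|\cdot\|$. Clipping their entries to $[-1/4,1/4]$ preserves this property.

The 1-Lipschitz links have a uniform $\tau$-net of size $\exp(C/\tau)$, and $1/\tau\le m$. So the possible mean matrices have a $3\tau$-net $\mathcal N\subset[0,1]^{m_1\times m_2}$ with $\log|\mathcal N|\le Crm\log(2/\tau)$.

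For responses and candidates in $[0,1]$, least squares over a finite set $\mathcal N$ has risk at most

$$2\min_{\mathbf B\in\mathcal N}\|\mathbf B-\mathbf M\|^2+C\,\frac{1+\log|\mathcal N|}n$$

(Györfi et al., 2002, Theorem 7.1). This gives the claim. ∎
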